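# A BASE-PACKING LAW FOR FINITE FARE MENUS AND ITS APPLICATIONS TO NETWORK YIELD MANAGEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells products that share stocks of resources. Before selling starts it files $K_j$ fares for product $j$, and afterwards it can only decide which fare, if any, is open. We determine how much the best such system loses against optimal dynamic pricing as the sales volume $k$ grows. Demand is Poisson, stationary and smooth, and may have cross-price effects. The deterministic problem is assumed to have an interior optimum with quadratic growth and at least one scarce resource. Up to a factor $\log k$, the loss has order $k^{1/(2\rho+2)}$, where $\rho$ is the largest number of disjoint bases in a matroid with one element for each fare beyond a product's first. If fares are filed under a forecast error of small size $\Delta$, the order is $k\Delta^2+(\sqrt k+k\Delta)^{1/(\rho+1)}$, up to the same factor. For independent demands, exact forecasts and no degenerate resources, we also split each product into many more than $\log k$ segments with $K\ge2$ fares each. The loss is then asymptotic to $\kappa\log^2k/(2K-2)$, with $\kappa$ explicit.

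Airlines and hotels seldom choose prices freely from moment to moment. They publish a few fares, leave them in place, and let a reservation system open and close them. Gallego and van Ryzin (1997) suggested that this practice serves two purposes. It repairs prices that were set wrongly, and it imitates a continuum of prices with a few stable ones. Their evidence consisted of two single-leg examples.

How good can the imitation be on a network, and where should the fares be placed? This paper answers both questions for large sales volumes. Because products share resources, a spare fare on one product can do the work of a spare fare on another. The extent to which this is possible is measured by a classical combinatorial quantity.

## 1. MODEL DESCRIPTION AND APPLICATIONS

We add a design stage to the stationary version of the multiproduct model of Gallego and van Ryzin (1997). The firm first selects a finite *menu* of fares for each product. Demand then turns out to differ somewhat from the forecast. Finally customers arrive, and the firm controls availability by any nonanticipating rule. The fares of a product are undifferentiated, so customers face the lowest open one. The benchmark is a firm that knows demand and may post any prices at any time.

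For an airline, products are itineraries and resources are legs. For a hotel, products are stays and resources are nights.

An informal calculation explains the results. Suppose two fares of a product differ by $\delta$. Switching between them during the last $\tau$ units of time moves sales by at most about $\delta\tau$, and costs about $\delta$ per unit moved. Random fluctuations in that period have size $\sqrt\tau$. A firm that can afford a loss $L$ can therefore use the pair only while
$$1/\delta\lesssim\sqrt\tau\lesssim L/\delta .$$
Each spare fare serves one band of scales, of ratio $L$, and moves inventories in one direction. Every scale between $L$ and $\sqrt k$ must be served in every direction. If the spare fares form $\rho$ disjoint bases, this is possible when $L^{\rho+1}\approx\sqrt k$.

## 2. LITERATURE REVIEW

Gallego and van Ryzin (1994, 1997) show that fixed prices lose $O(\sqrt k)$. With unrestricted prices, Jasin (2014) reduces the loss to $O(\log k)$ by a linear correction of sales rates, which we borrow in Section 6.1. Chen, Jasin and Duenyas (2016) show that it suffices to adjust the prices of one basis of products. Theirs is the closest structural result to ours. Their prices range over a continuum, so the same basis can serve at every scale.

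A second literature takes the fares as given. Feng and Gallego (1995) and Feng and Xiao (2000) find optimal switching rules for one product. Jasin and Kumar (2012), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) obtain bounded loss on networks. Their benchmarks use the same fares as the policy, so they do not measure the cost of the menu itself.

The closest rate results concern systems in steady state. Kim and Randhawa (2018) show that two prices capture most of the value of dynamic pricing in a queue. Balseiro, Ma and Zhang (2023) prove a cube-root loss, up to logarithms, for two-price policies with reusable resources and smooth demand. In those settings further prices do not improve the exponent. A deadline creates many relevant scales, and every additional basis of fares then improves it.

The quadratic cost of rounding to a coarse menu goes back at least to Wilson (1989). Ao, Jiang and Simchi-Levi (2026) study the value of demand information in resource-constrained pricing with a continuum of prices. Our lower bound in Section 6.2 uses a martingale as a random bid price, in the spirit of Akan and Ata (2009). We know of no earlier determination of the loss from optimally designed menus of a fixed size in the finite-horizon network model.

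## 3. OUTLINE AND OVERVIEW OF MAIN RESULTS

Section 4 states the assumptions and defines the packing number $\rho$. Section 5 proves the main result, Theorem 1, which gives the order of the loss up to a logarithm. Its lower bound covers all menus and all allocation policies, including policies that are told the forecast error. Its upper bound is attained by a policy that knows only a bound on that error. Neither bound needs unique dual prices or linearly independent capacity constraints.

The constants in Theorem 1 depend on the number of products. Section 6 therefore treats a growing number of small products, under additional assumptions, and Theorem 2 gives the loss there with its exact leading constant. Section 7 works out examples, and Section 8 concludes.

## 4. ASSUMPTIONS AND FORMULATIONS

### 4.1. Modeling Assumptions

There are $m$ resources and $n$ products. The bill of materials $A=[a_{ij}]$ is a nonnegative integer matrix with no zero row or column. Fix a positive integer vector $x$. In problem $k$, the initial stock is $kx$ and the horizon is $[0,k]$.

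Prices lie in $(-\infty,\infty]$, and the price $\infty$ closes a product. We use $\infty\cdot0=0$. A prime denotes a transpose, $|y|$ is the Euclidean norm, $\langle y\rangle=\min(1,|y|)$, and $\Lambda=\log k$. The forecast demand function $\lambda(p)$ satisfies three conditions.

1. It is measurable, nonnegative and bounded, and $\lambda_j(p)=0$ when $p_j=\infty$.

2. There are a finite price vector $p^*$ and a nonzero $\mu\ge0$ such that $\lambda^*=\lambda(p^*)$ is strictly positive, $A\lambda^*\le x$, and $\mu'(x-A\lambda^*)=0$. Moreover, for some $c>0$ and all $p$,
$$h(p):=(p^*-A'\mu)'\lambda^*-(p-A'\mu)'\lambda(p)\ \ge\ c\langle p-p^*\rangle^2 .$$

3. It is twice continuously differentiable near $p^*$, and its Jacobian $D$ at $p^*$ is nonsingular.

Condition 2 says that $p^*$ solves the deterministic problem, with bid prices $\mu$ and quadratic growth. Log-linear demand (held constant at negative prices) and multinomial logit demand satisfy the conditions whenever some bid price is positive. The conditions imply that $|\lambda(p)-\lambda^*|\le C\langle p-p^*\rangle$ everywhere and that $h(p)\le C|p-p^*|^2$ near $p^*$.

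Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $A$, $x$, $\lambda$ and the menu sizes.

### 4.2. Formulation of the Menu Problem

In *scenario* $\theta\in\mathbb R^n$, actual demand is $\lambda(p-\theta)$. Thus $\theta_j$ is the error in the forecast of willingness to pay for product $j$. Under log-linear demand this amounts to an error in market size. The firm knows that $|\theta|\le\Delta\le1$.

A policy $u$ posts predictable prices $p_s$. Write $q_s=p_s-\theta$. The sales process $N_s$ has intensity $\lambda(q_s)$, the stock is $Y(s)=kx-AN_s$, and $Y=Y(k)$. Expected revenue is
$$J^u(\theta)=E\int_0^k p_s'\lambda(q_s)\,ds .$$
The policy is *feasible* if $Y\ge0$ almost surely. Let $J^*(\theta)$ be the supremum over feasible policies.

A menu system $F$ consists of nonempty sets $F_j\subset\mathbb R$ with $|F_j|\le K_j$. Let $J^F(\theta)$ be the supremum over feasible policies whose price for product $j$ always lies in $F_j\cup\{\infty\}$. The policy may depend on $\theta$. The menus may depend on $k$ and $\Delta$, but not on $\theta$. We study
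$$\ell_k(K,\Delta)=\inf_F\ \sup_{|\theta|\le\Delta}\ \big[J^*(\theta)-J^F(\theta)\big].$$

### 4.3. The Packing Number

The linear program $\max\{(A'\mu)'z:Az\le x\}$ has optimal primal and dual solutions $\lambda^*$ and $\mu$. By Goldman and Tucker (1956), it has a strictly complementary optimal pair. Replacing $\mu$ by the dual member of that pair leaves $A'\mu$ and condition 2 unchanged. We may therefore assume that there is a vector $\hat\lambda$ such that, with $I=\{i:\mu_i>0\}$,
$$(A\hat\lambda)_i=x_i\quad(i\in I),\qquad (A\hat\lambda)_i<x_i\quad(i\notin I).\tag{1}$$
The resources in $I$ are called *scarce*. They are those with a positive bid price in some optimal dual solution.

Let $A_I$ consist of the scarce rows of $A$, and let $V$ be its column space. Since $x_I=A_I\lambda^*$, the vector $Y_I(s)$ always lies in $V$. Put
$$G=A_ID .$$
Column $G_j$ is the effect of price $j$ on the use of scarce resources, and these columns span $V$. A *basis* is a set of products whose columns form a basis of $V$.

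**Definition.** The *packing number* $\rho=\rho(K)$ is the largest number of bases $B_1,\dots,B_\rho$, repetitions allowed, such that each product $j$ lies in at most $K_j-1$ of them.

The base-packing theorem of Edmonds (1965) gives
$$\rho=\min_{V_0\subsetneq V}\left\lfloor\frac{\sum_{j:\,G_j\notin V_0}(K_j-1)}{\dim V-\dim V_0}\right\rfloor,\tag{2}$$
where $V_0$ ranges over proper subspaces. When demands are independent, meaning that $\lambda_j$ depends only on $p_j$, the matrix $D$ is diagonal. Then $\rho$ depends only on $A_I$ and $K$.

### 4.4. Relationship to the Deterministic Problem

Let $J^0(\theta)=k(p^*+\theta)'\lambda^*$. At $\theta=0$ this is the deterministic bound of Gallego and van Ryzin (1997). For a policy $u$, define
$$Q^u=E\int_0^k\langle q_s-p^*\rangle^2ds+E|Y_I| .$$

**Lemma 1.** *Every policy, feasible or not, satisfies*
$$J^0(\theta)-J^u(\theta)=E\int_0^k\big[h(q_s)-\theta'(\lambda(q_s)-\lambda^*)\big]ds+\mu'EY,\tag{3}$$
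*and $|\theta'(\lambda(q)-\lambda^*)|\le h(q)/2+C\Delta^2$ for all $q$. If $u$ is feasible, then*
$$J^0(\theta)-J^u(\theta)\ge cQ^u-Ck\Delta^2.\tag{4}$$
*The term $Ck\Delta^2$ can be omitted when $\theta=tA'e_i$, where $t\ge0$, $i\in I$, and $e_i$ is the $i$th unit vector.*

**Proof.** Write $p_s=(q_s-A'\mu)+A'\mu+\theta$. Then (3) follows from $\mu'A\lambda^*=\mu'x$ and $EY=kx-E\int A\lambda(q_s)ds$. The second assertion follows from $|\lambda(q)-\lambda^*|\le C\sqrt{h(q)}$. For feasible $u$ we have $\mu'Y\ge c|Y_I|$, which gives (4). If $\theta=tA'e_i$, the term of (3) involving $\theta$ equals $tEY_i\ge0$. $\square$

The next lemma lets us design policies without regard to stockouts.

**Lemma 2.** *Suppose a policy keeps prices bounded by $C$ and intensities at least $\lambda^*/2$. Close all products as soon as some stock falls below $\bar a=\max a_{ij}$. The resulting policy is feasible, and revenue falls by at most $C(1+E|Y^-|)$. Here $Y^-$ is the negative part of the final stock under the original policy.*

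**Proof.** Every sale before closing is made with all stocks at least $\bar a$, so the policy is feasible. Let $\sigma\le k$ be the closing time and let $\Omega_i=\{\sigma<k,\ Y_i(\sigma)<\bar a\}$. The original policy uses resource $i$ at rate at least $c$. Hence
$$cE[k-\sigma;\Omega_i]\le E[Y_i(\sigma)-Y_i;\Omega_i]\le\bar a+EY_i^- .$$
The revenue forgone is at most $CE(k-\sigma)$. Sum over $i$. $\square$

We also use Bernstein's inequality for martingales (see van de Geer 1995). If $X$ starts at zero, has jumps at most $\beta$ in size, and has predictable variation at most $v$, then
$$P\big(\sup_s|X_s|\ge y\big)\le2\exp\{-y^2/(2v+2\beta y)\}.\tag{5}$$
The noise in the use of scarce resources is the martingale
$$\Xi_s=A_I\Big(N_s-\int_0^s\lambda(q_t)\,dt\Big).$$

## 5. THE LOSS FROM FINITE MENUS

**Theorem 1.** *Assume conditions 1–3, fix $K$, and let $\rho=\rho(K)$. There are positive constants $c,C,k_0,\Delta_0$ such that, for $k\ge k_0$ and $0\le\Delta\le\Delta_0$,*
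$$c\Big[k\Delta^2+(\sqrt k+k\Delta)^{\frac1{\rho+1}}\Big]\ \le\ \ell_k(K,\Delta)\ \le\ C\Big[k\Delta^2+(\sqrt k+k\Delta)^{\frac1{\rho+1}}\log k\Big].$$
*The upper bound is attained by a policy that does not depend on $\theta$ and changes fares $O(\log k)$ times.*

With an exact forecast, the exponent of the loss is $1/(2\rho+2)$. The fixed-price exponent $1/2$ persists until the spare fares span $V$, however many of them there are. It then falls to $1/4,1/6,1/8,\dots$ as further bases are completed. We prove the two bounds in turn.

### 5.1. The Staggered-Fare Policy

Fix bases $B_1,\dots,B_\rho$ as in the definition of $\rho$. Constants $R\ge4$, $b$ and $\bar b$ will be chosen below. Define
$$\tau_e=kR^{-e},\qquad d_e=\sqrt{\tau_e\Lambda}+\Delta\tau_e,\qquad S=(d_0/\Lambda)^{1/(\rho+1)} .$$
Note that $d_e/R\le d_{e+1}\le d_e/\sqrt R$, and that $S\to\infty$ uniformly in $\Delta$.

Epoch $e=0,1,\dots$ begins when $\tau_e$ time remains. Let $\bar e$ be the first index with $d_e\le\Lambda S$. Epoch $\bar e$ runs to the deadline. Each epoch $e<\bar e$ has a *level* $l(e)\in\{1,\dots,\rho\}$, determined by
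$$d_0S^{-l(e)}<d_e\le d_0S^{1-l(e)} .$$

The base fares and the gaps are
$$f=p^*+\frac{d_0}{k}\Big(\bar b\,D^{-1}(\hat\lambda-\lambda^*)-b\,\mathbf 1_{B_1}\Big),\qquad \delta_l=16b\Big(\frac{\Lambda S^l}{d_0}+\Delta\Big),$$
where $\mathbf 1_{B_1}=0$ if $\rho=0$. The menu of product $j$ contains $f_j$, together with $f_j+\delta_l$ for each $l$ such that $j\in B_l$. It has at most $K_j$ fares.

The policy tracks the final stock that it would forecast at base fares,
$$Z(s)=Y_I(s)-(k-s)A_I\lambda(f)\in V .$$
Let $Z_e$ be its value at the start of epoch $e$. The targets for $Z_e$ are
$$u_e=b\,d_e\sum_{j\in B_{l(e)}}G_j\quad(e<\bar e),\qquad u_{\bar e}=0 .$$

**Staggered-Fare (SF) Policy.** At the start of an epoch $e<\bar e$ of level $l$, write $Z_e-u_{e+1}=\sum_{j\in B_l}z_jG_j$, and truncate each $z_j$ to $[0,2bd_e]$. Post $f_j+\delta_l$ for each $j\in B_l$ during the first $z_j/\delta_l$ time units of the epoch. Otherwise post base fares. Close all products as in Lemma 2.

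Each spare fare moves a price in only one direction. The targets shrink fast enough that, with high probability, this is always the direction needed.

**Proof of the upper bound.** We analyze the policy without the closing rule, and apply Lemma 2 at the end.

*The policy is well defined.* Considering which term of $d_e$ is larger gives $d_e/\tau_e\le4\Lambda/d_e+2\Delta$. Hence $\delta_{l(e)}\ge4bd_e/\tau_e$ and $z_j/\delta_{l(e)}\le\tau_e/2$, which is less than the length of the epoch.

Also, $\delta_l\le16b(1/S+\Delta)$ and $d_0/k=\sqrt{\Lambda/k}+\Delta$. So once $R,b,\bar b$ are fixed, we can make all posted prices arbitrarily close to $p^*$ by taking $k_0$ large and $\Delta_0$ small. We can also ensure that $S\ge R$, so that $d_e\ge\Lambda$ for $e\le\bar e$.

*Errors.* Call a sample path *good* if, in every epoch $e$, the sales of every product differ from their integrated intensity by at most $Cd_e$. There are $O(\Lambda)$ epochs, $d_e^2\ge\tau_e\Lambda$, and $d_e\ge\Lambda$. By (5), for a suitable $C$, a path is good with probability at least $1-k^{-2}$.

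Let $z^e$ be the integral of $p_s-f$ over epoch $e$. It is the vector of truncated $z_j$, and $z^{\bar e}=0$. On a good path, Taylor's theorem gives
$$\text{sales in epoch }e=(\text{length of epoch }e)\,\lambda(f)+Dz^e+\varepsilon_e,\qquad|\varepsilon_e|\le C_0d_e.\tag{6}$$
Indeed, noise contributes $O(d_e)$, and the forecast error contributes $O(\Delta\tau_e)=O(d_e)$. The remainder is $O((|f-p^*|+\max_l\delta_l)\,bd_e)$, which is at most $d_e$ for suitable $k_0,\Delta_0$. Similarly,
$$k\lambda(f)=k\lambda^*+\bar b\,d_0(\hat\lambda-\lambda^*)-b\,d_0D\mathbf 1_{B_1}+\varepsilon_{-1},\qquad|\varepsilon_{-1}|\le C_0d_0.\tag{7}$$
The constant $C_0$ does not depend on $R$, $b$ or $\bar b$.

*Tracking.* We claim that on a good path no truncation occurs and
$$Z_e=u_e-A_I\varepsilon_{e-1},\qquad 0\le e\le\bar e .$$
For $e=0$ this follows from (7), since $A_I(\hat\lambda-\lambda^*)=0$.

Suppose it holds for some $e<\bar e$. In the basis $B_{l(e)}$, every coordinate of $u_e$ equals $bd_e$. We have $|\varepsilon_{e-1}|\le C_0Rd_e$ and $d_{e+1}\le d_e/\sqrt R$. Every coordinate of $Z_e-u_{e+1}$ therefore differs from $bd_e$ by at most
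$$C_1\big(R+b/\sqrt R\big)d_e,$$
where $C_1\ge1$ depends only on $C_0$, $A$ and $G$. Choose $R=4C_1^2$ and $b=2C_1R$. The difference is then at most $bd_e$, so there is no truncation. Now (6) gives
$$Z_{e+1}=Z_e-Gz^e-A_I\varepsilon_e=u_{e+1}-A_I\varepsilon_e,$$
which proves the claim.

*Final stocks.* On a good path, $Y_I=Z_{\bar e}-A_I\varepsilon_{\bar e}$, so $|Y_I|\le Cd_{\bar e}\le C\Lambda S$. For $i\notin I$, summing (6) and using (7) gives
$$Y_i=(k-\bar bd_0)(x-A\lambda^*)_i+\bar b\,d_0(x-A\hat\lambda)_i+O(d_0).$$
The last constant does not depend on $\bar b$. By (1), we can fix $\bar b$ so large that the second term exceeds the third, and then take $k_0,\Delta_0$ so that $\bar bd_0\le k$. Thus $Y_i\ge0$ for $i\notin I$.

Since $E|Y|^2\le Ck^2$, the remaining paths contribute $O(1)$ by the Cauchy–Schwarz inequality. Hence
$$E|Y_I|+E|Y^-|\le C\Lambda S .$$

*Cost of the price distortions.* On every path,
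$$\int_0^kh(q_s)\,ds\le C\Big(\sum_{e<\bar e}\delta_{l(e)}d_e+\frac{d_0^2}{k}+k\Delta^2\Big).$$
The $d_e$ of level $l$ sum to at most $2d_0S^{1-l}$. The first term is therefore at most $C(\Lambda S+\Delta d_0)$. Moreover, $\Delta d_0\le d_0^2/k\le2\Lambda+2k\Delta^2$. Lemmas 1 and 2 now yield
$$J^0(\theta)-J^{\rm SF}(\theta)\le C(k\Delta^2+\Lambda S).\tag{8}$$
Finally, $J^*(\theta)\le J^0(\theta)+Ck\Delta^2$ by (4), and $S\le(\sqrt k+k\Delta)^{1/(\rho+1)}$. $\square$

### 5.2. A Bound on All Menus and Policies

**Proof of the lower bound.** Put $U=\sqrt k+k\Delta$. Fix a menu system $F$, and let $L=\sup_{|\theta|\le\Delta}[J^*(\theta)-J^F(\theta)]$. We show that a small $L$ would produce $\rho+1$ bases.

*Step 1: the benchmark.* An unrestricted firm can run the SF policy for $\Delta=0$ with $\rho+1$ copies of one basis. By (8), it falls short of $J^0(0)$ by at most
$$\omega=C\Lambda k^{1/(2\rho+4)},$$
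and we may take $\omega\ge1$. In scenario $\theta$, add $\theta$ to its prices. The sales process is unchanged, so Lemma 1 gives
$$J^*(\theta)\ge J^0(\theta)-C(\omega+k\Delta^2).\tag{9}$$
When $\theta=tA'e_i$ with $i\in I$ and $t\ge0$, the additional term in (3) is $tEY_i\le C\omega$. In that case $k\Delta^2$ can be omitted from (9).

*Step 2: consequences of a small loss.* For each $\theta$, fix a feasible policy on $F$ with revenue at least $J^F(\theta)-1$.

Choose $i\in I$ and $j$ with $a_{ij}>0$. As $\theta=tA'e_i$ ranges over admissible scenarios with $t\ge0$, the number $p_j^*+\theta_j$ covers an interval of length at least $c\Delta$. Since $|F_j|\le K_j$, in one of these scenarios it is at distance at least $c\Delta$ from all of $F_j$, with a smaller $c$. In that scenario $Q^u\ge ck\Delta^2$. The sharper forms of (4) and (9) then give
$$k\Delta^2\le C(L+\omega).\tag{10}$$
Their general forms now give $Q^u\le C(L+\omega)$ in every scenario.

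Let $f_j$ be a fare in $F_j$ nearest to $p_j^*$. Scenario $0$ shows that $k\langle f-p^*\rangle^2\le C(L+\omega)$. Also, $\langle p_s-f\rangle\le\langle q_s-p^*\rangle+\Delta+\langle f-p^*\rangle$. Hence there is a number $H=C(L+\omega)\ge1$ such that, in every scenario,
$$Q^u+E\int_0^k\langle p_s-f\rangle^2ds+k\langle f-p^*\rangle^2+k\Delta^2\le H.\tag{11}$$

*Step 3: a direction without control.* The *gap* of a fare in $F_j\setminus\{f_j\}$ is its distance from $f_j$. For $0\le\alpha<\beta\le1$, let $T(\alpha,\beta)$ be the set of products having a fare with gap in $(\alpha,\beta]$. We claim that there is a constant $C_2\ge1$ such that, if $T(\alpha,\beta)$ contains no basis, then
$$\sqrt\tau\le C_2(\alpha\tau+H/\beta)\quad\text{for all }0<\tau\le k,\tag{12}$$
$$U\le C_2H/\beta\quad\text{if }\alpha=0.\tag{13}$$

To prove this, choose a unit vector $v\in V$ orthogonal to $G_j$ for all $j\in T(\alpha,\beta)$. Let $[y]$ denote $y$ with every coordinate of absolute value above one replaced by zero. For every price vector $p$,
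$$\lambda(p-\theta)=\lambda(f)-D\theta+D[p-f]+O\big(\langle p-f\rangle^2+\langle f-p^*\rangle^2+\Delta^2\big).\tag{14}$$
When the three quantities in the remainder are small, this is Taylor's theorem. Otherwise it holds because all terms are bounded.

If $j\notin T(\alpha,\beta)$, then $|[p_s-f]_j|\le\alpha+\langle p_s-f\rangle^2/\beta$. Multiply (14) by $v'A_I$, integrate over the last $\tau$ time units, and use (11). With $X=v'(\Xi_k-\Xi_{k-\tau})$, we obtain
$$E\big|v'Y_I(k-\tau)-\tau v'(A_I\lambda(f)-G\theta)-X\big|\le C(\alpha\tau+H/\beta).\tag{15}$$
The first two terms on the left are known at time $k-\tau$, while $X$ has conditional mean zero. By Jensen's inequality and the triangle inequality,
$$E|X|\le C(\alpha\tau+H/\beta).$$

By (11), $\lambda(q_s)\ge\lambda^*/2$ outside a set of times of expected length at most $CH$. Since $|A_I'v|\ge c$, it follows that $EX^2\ge c\tau-CH$. For $\tau\ge1$, (5) gives $EX^4\le C\tau^2$. When $\tau$ exceeds a large multiple of $H$, Hölder's inequality yields
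$$E|X|\ge (EX^2)^{3/2}(EX^4)^{-1/2}\ge c\sqrt\tau,$$
which proves (12). For smaller $\tau$, (12) holds because $\sqrt\tau\le CH$.

Now take $\alpha=0$ and $\tau=k$ in (15), and move the expectation inside the absolute value. This gives
$$k\,|v'(x_I-A_I\lambda(f)+G\theta)|\le CH/\beta$$
in every scenario. Compare $\theta=0$ with $\theta=\Delta G'v/|G'v|$. Since $|G'v|\ge c$, we get $k\Delta\le CH/\beta$. Adding (12) at $\tau=k$ proves (13).

*Step 4: counting bases.* Let $\gamma=5C_2^2$, and suppose that $(\gamma H)^{\rho+1}\le U$. Define
$$\beta_0=0,\qquad\beta_l=(\gamma H)^l/U\le1\quad(1\le l\le\rho+1).$$
The set $T(0,\beta_1)$ contains a basis, since otherwise (13) would give $U\le C_2U/\gamma$.

For $1\le l\le\rho$, take $\tau=(2C_2\beta_l)^{-2}$. By (11), $U\le2H\sqrt k$. Thus $\beta_l\ge k^{-1/2}$ and $\tau\le k$. If $T(\beta_l,\beta_{l+1})$ contained no basis, (12) would read
$$\frac1{2C_2\beta_l}\le\frac1{4C_2\beta_l}+\frac{C_2}{\gamma\beta_l},$$
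which is false.

So each of the $\rho+1$ sets $T(\beta_l,\beta_{l+1})$, $0\le l\le\rho$, contains a basis. The intervals are disjoint, so product $j$ belongs to at most $K_j-1$ of these sets. This contradicts the definition of $\rho$.

We conclude that $H>U^{1/(\rho+1)}/\gamma$. Together with (10), this gives
$$L+\omega\ge c\big(k\Delta^2+U^{1/(\rho+1)}\big).$$
Since $U\ge\sqrt k$, we have $\omega=o(U^{1/(\rho+1)})$ uniformly in $\Delta$, and the bound follows. $\square$

**Remark.** Staggering is essential. Let $\Delta=0$, and suppose every product has two fares, with all gaps within a fixed factor $\psi$ of each other. The sets $T(0,\beta_1)$ and $T(\psi\beta_1,\psi\beta_2)$ cannot both be nonempty. The argument of Step 4 then gives $\psi(\gamma H)^2>\sqrt k$. Such menus lose at least a multiple of $k^{1/4}$, however large $\rho$ is.

## 6. A MODEL WITH MANY SMALL PRODUCTS

A leg often serves a great many products, each with little demand. To study this case, we make three further assumptions:

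- The forecast is exact, so $\Delta=0$.
- Demands are independent.
- No resource is degenerate, meaning that $(A\lambda^*)_i<x_i$ for $i\notin I$.

Split each product $j$ into $M$ segments. Each segment has demand $\lambda_j(\cdot)/M$, the same resource requirements as product $j$, and its own menu of $K$ fares. Let $\ell_{k,M}(K)$ be the least loss of such a system against optimal dynamic pricing of the segments. In this section constants do not depend on $M$.

Now $h(p)=\sum_jh_j(p_j)$, with $h_j(p_j^*)=0$. Call $\xi=\lambda_j(p_j)-\lambda_j^*$ the *deviation* of the price $p_j$. We have $h_j\ge c\xi^2$ everywhere. As $p_j\to p_j^*$,
$$h_j(p_j)=(1+o(1))\frac{\xi^2}{2\chi_j},\qquad \chi_j=\frac{D_{jj}^2}{(d^2h_j/dp_j^2)(p_j^*)} .$$
Let $a_j$ be column $j$ of $A_I$, and define
$$\Gamma=\sum_j\chi_ja_ja_j',\qquad\Sigma=\sum_j\lambda_j^*a_ja_j',\qquad\kappa=\tfrac12\operatorname{tr}(\Gamma^{-1}\Sigma),$$
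where the inverse is taken on $V$.

**Theorem 2.** *Assume conditions 1–3 and the three assumptions above, and fix $K\ge2$. For every sequence $M=M_k$,*
$$\liminf_{k\to\infty}\frac{\ell_{k,M}(K)}{\log^2k}\ \ge\ \frac{\kappa}{2(K-1)} .$$
*If $M/\log k\to\infty$, the ratio converges to $\kappa/(2(K-1))$.*

Thus two fares per product suffice for a polylogarithmic loss when products are numerous. No amount of further splitting reduces the constant.

Put $W=\Lambda/(2(K-1))$, so that the claimed loss is $\kappa W\Lambda$. Let $\bar\xi_s$ be the vector whose $j$th coordinate is the average deviation over the segments of product $j$. Let $\bar h_s$ be the sum over $j$ of the corresponding averages of $h_j$. Aggregate sales have intensity $\lambda^*+\bar\xi_s$, and $|\bar\xi_s|^2\le C\bar h_s$. Lemma 2 applies to aggregate sales, and the proof of (3) gives
$$J^0-J^u=E\int_0^k\bar h_s\,ds+\mu'EY.\tag{16}$$

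### 6.1. The Log-Uniform Policy

Suppose $M/\Lambda\to\infty$. Let $\bar r=\lfloor M(K-1)/2\rfloor$ and $\delta_r=k^{-1/2}e^{\eta r}$, with $\eta$ chosen so that $\delta_{\bar r}=\Lambda^{-1/20}$. Then $\eta\to0$ and $M\eta\sim2W$.

Every segment of product $j$ has base fare $p_j^*$. List the prices near $p_j^*$ whose deviations are
$$\delta_0,\dots,\delta_{\bar r-1},\ -\delta_0,\dots,-\delta_{\bar r-1},$$
and deal them cyclically to the $M$ segments. Each segment receives at most $K-1$ of them.

**Lemma 3.** *Over a unit of time, these menus can produce any average deviation $\xi$ for product $j$ with $|\xi|\le c\Lambda^{-21/20}$. Uniformly in $\xi$, this can be done with average squared deviation at most*
$$(1+o(1))\big(W\xi^2+k^{-1/2}|\xi|\big).$$

**Proof.** By symmetry, take $\xi>0$. Open the fares with positive deviations in increasing order. Fare $r$ replaces fare $r-M$ in the same segment, or the base fare if $r<M$. Applying the last switch for a fraction of the period makes the average deviation vary continuously.

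Just before switch $r$, the average deviation is
$$\xi_r=\frac{\delta_r-\delta_{(r-M)^+}}{M(e^\eta-1)} .$$
Since $\delta_{(r-M)^+}\le\delta_0+e^{-M\eta}\delta_r$, we have $\delta_r\le(1+o(1))(2W\xi_r+\delta_0)$. Taking $r=\bar r$ gives the stated range.

Switch $r$ raises the average square by at most $(1+e^{-M\eta})\delta_r$ per unit of average deviation. Integrating this rate from $0$ to $\xi$ gives the bound. $\square$

**Log-Uniform (LU) Policy.** Let $\tau_1=\lceil\Lambda^{7/2}\rceil$. At each integer time $t<k-\tau_1$, compute $X_t=Y_I(t)/(k-t)-x_I$. If $|X_t|>\Lambda^{-11/10}$, *abort* and use base fares from then on. Otherwise use Lemma 3 to give product $j$ the average deviation $\chi_ja_j'\Gamma^{-1}X_t$ during the next period. Use base fares in the last $\tau_1$ periods. Close all products as in Lemma 2.

**Proof of the upper bound in Theorem 2.** Again we first ignore the closing rule. The chosen deviations change the expected use of scarce resources by exactly $X_t$. Until an abort, $X_t$ therefore coincides with the martingale
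$$\tilde X_t=-\sum_{r=1}^{t}\frac{\Xi_r-\Xi_{r-1}}{k-r},\qquad t\le k-\tau_1 .$$
In continuous time, its jumps and predictable variation are $O(1/\tau_1)$. By (5), an abort has probability at most $C\exp(-c\Lambda^{13/10})=o(k^{-2})$.

All intensities are $\lambda^*+o(1)$. Uniformly in $t$, therefore,
$$E\,\tilde X_t'\Gamma^{-1}\tilde X_t\le(1+o(1))\frac{2\kappa}{k-t} .$$
By Lemma 3, the integral of $\bar h_s$ over period $t$ is at most
$$(1+o(1))\frac W2\,\tilde X_t'\Gamma^{-1}\tilde X_t+Ck^{-1/2}|\tilde X_t| .$$
Summing over $t$ gives $E\int\bar h_s\,ds\le(1+o(1))\kappa W\Lambda$.

Without an abort, $Y_I=\tau_1\tilde X_{k-\tau_1}-(\Xi_k-\Xi_{k-\tau_1})$. Aborts contribute $O(1)$ to $E|Y_I|$, so $E|Y_I|=O(\sqrt{\tau_1})=o(\Lambda^2)$. For $i\notin I$, the stock $Y_i$ is at least $ck$ minus a martingale term of variance $O(k)$, so $EY_i^-=O(1)$. Equation (16) and Lemma 2 give
$$J^0-J^{\rm LU}\le(1+o(1))\kappa W\Lambda .$$
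Since $J^*\le J^0$, the upper bound follows. $\square$

An unrestricted firm can post the desired deviations directly, for any $M$. This replaces $W$ by $1$ in the calculation above, and shows that
$$J^0-J^*=o(\Lambda^2).\tag{17}$$

### 6.2. A Matching Bound

**Proof of the lower bound in Theorem 2.** By (17), we may measure losses from $J^0$. It suffices to consider sequences of menus and feasible policies with $J^0-J^u\le C\Lambda^2$. For these,
$$E\int_0^k|\bar\xi_s|^2ds\le C\Lambda^2.\tag{18}$$

*Step 1: a random bid price.* In this proof let $\tau_0=k/\Lambda$ and $\tau_1=\Lambda^6$. Define
$$X_s=\int_0^s\frac{\mathbf 1\{\tau_1\le k-t\le\tau_0\}}{k-t}\,\Gamma^{-1}d\Xi_t .$$
Let $\sigma$ be the first time at which $|X_s|>\Lambda^{-2}$, and put $\pi_s=WX_{s\wedge\sigma}$. Then $\pi$ is a martingale with $|\pi_s|\le C/\Lambda$. By Doob's inequality, $P(\sigma\le k)\le C\Lambda^4/\tau_1\to0$.

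For large $k$, feasibility gives $\mu'Y\ge-\pi_k'Y_I$. Substituting $Y_I=-\Xi_k-\int A_I\bar\xi_s\,ds$ into (16), we obtain
$$J^0-J^u\ge E\,\pi_k'\Xi_k-E\int_0^k\big(-\pi_s'A_I\bar\xi_s-\bar h_s\big)ds.\tag{19}$$
The first term is
$$W\,E\int_{k-\tau_0}^{(k-\tau_1)\wedge\sigma}\frac{\sum_j(\lambda_j^*+\bar\xi_{s,j})\,a_j'\Gamma^{-1}a_j}{k-s}\,ds=(1+o(1))\,2\kappa W\Lambda.\tag{20}$$
Here we used $\log(\tau_0/\tau_1)\sim\Lambda$ and $P(\sigma\le k)\to0$. By (18) and the Cauchy–Schwarz inequality, $\bar\xi$ contributes only $O(\Lambda/\sqrt{\tau_1})$ to the expected integral.

*Step 2: reduction to single fares.* Consider a segment of product $j$, and put $y_s=a_j'\pi_s$. Its *base fare* is a fare with least $h_j$; let $\xi^0$ be the deviation of that fare. For large $k$, closing the segment makes a negative contribution to the integrand in (19). The contribution of the segment is thus at most $1/M$ times
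$$|y_s||\xi^0|+\sum_{f}\big(-y_s\xi_f-h_j(f)\big)^+.\tag{21}$$
The sum runs over the other fares, at most $K-1$ in number, and $\xi_f$ is the deviation of $f$.

At every time, $(\xi^0)^2$ is at most $C$ times the value of $h_j$ at the segment's posted price. Hence the average of $|\xi^0|$ over segments is $O(\Lambda/\sqrt k)$. Also, $E\int|y_s|ds\le CW\sqrt{\tau_0}$. The first term of (21) therefore contributes $O(\Lambda^{3/2})$ in total.

A term of the sum vanishes unless $\xi_f\ne0$ and $h_j(f)\le C|\xi_f|/\Lambda$, which forces $f\to p_j^*$. Fix $\epsilon>0$ and put $\chi=(1+\epsilon)\chi_j$. For large $k$, every fare that matters satisfies $h_j(f)\ge\xi_f^2/(2\chi)$. By convexity and optional stopping, replacing $\pi_s$ by $WX_s$ can only increase the expectation of its term.

Define $\zeta_\tau=-\operatorname{sign}(\xi_f)\sqrt\tau\,a_j'X_{k-\tau}$ for $\tau\le k$, and $\zeta_\tau=0$ otherwise. Substituting $k-s=W^2w/\xi_f^2$ bounds the expected integral of the term by
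$$W^2\int_0^\infty E\Big(\frac{\zeta_{W^2w/\xi_f^2}}{\sqrt w}-\frac1{2\chi}\Big)^+dw.\tag{22}$$

*Step 3: the value of one fare.* Let $v_j=a_j'\Gamma^{-1}\Sigma\Gamma^{-1}a_j$. The variable $\zeta_\tau$ is the terminal value of a martingale with jumps $O(\tau_1^{-1/2})$ and predictable variation at most $C$. By (18), that variation differs from the deterministic number
$$v_j\,\tau\Big(\frac1{\max(\tau,\tau_1)}-\frac1{\tau_0}\Big)^+\le v_j$$
by $O(\Lambda/\sqrt{\tau_1})$ in $L^1$, uniformly in $\tau$.

The martingale central limit theorem states that terminal values are asymptotically centered normal if the jumps vanish uniformly and the predictable variations converge in probability to a constant (Jacod and Shiryaev 2003, Chapter VIII). So along any sequence of pairs $(k,\tau)$, every limit law of $\zeta_\tau$ is centered normal with variance at most $v_j$.

By (5), $E\zeta_\tau^4\le C$. This gives uniform integrability, and it bounds the integrand in (22) by $C\min(w^{-1/2},w^{-2})$. Let $\zeta$ be standard normal. Along any sequence of fares, the reverse Fatou lemma bounds the upper limit of the integral in (22) by
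$$E\int_0^\infty\Big(\frac{\sqrt{v_j}\,\zeta}{\sqrt w}-\frac1{2\chi}\Big)^+dw=2\chi v_jE(\zeta^+)^2=\chi v_j .$$
Because the sequence of fares was arbitrary, (22) is at most $W^2(\chi v_j+o(1))$ uniformly over fares.

Finally, $\sum_j\chi_jv_j=\operatorname{tr}(\Gamma^{-1}\Sigma)=2\kappa$. Combining (19)–(22) gives
$$J^0-J^u\ge2\kappa W\Lambda-2(1+\epsilon)\kappa(K-1)W^2-o(\Lambda^2)=(1-\epsilon)\kappa W\Lambda-o(\Lambda^2).$$
Let $\epsilon\to0$. $\square$

## 7. EXAMPLES

Unless stated otherwise, demands are independent, all resources are scarce, and $\Delta=0$. Orders obtained from Theorem 1 are given up to its logarithmic factor.

### 7.1. Network Examples

**Example 1: A Single Leg.** Every product is a basis by itself, so $\rho=\sum_j(K_j-1)$. One product with $K$ fares has loss of order $k^{1/(2K)}$. The same order is reached by $K-1$ products with two fares each.

**Example 2: A Hotel.** Offer every stay of consecutive nights in a period of $m$ nights. A stay is an edge between its arrival and departure dates, and the bases are the spanning trees of the complete graph on $m+1$ vertices. With two rates per stay, $\rho=\lfloor(m+1)/2\rfloor$. For one week the loss has order $k^{1/10}$.

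**Example 3: A Hub.** Take an even number $\nu$ of spokes, each with an inbound and an outbound leg. Offer all local and connecting itineraries, with two fares each. After the outbound rows are negated, $A$ is the reduced incidence matrix of a simple graph with $2\nu+1$ vertices, $\nu(\nu+1)$ edges and minimum degree $\nu$.

A cut whose smaller side has $t$ vertices contains at least $t(\nu-t+1)\ge\nu$ edges. Hence (2) gives $\rho\ge\nu/2$, and counting edges gives equality. The loss has order $k^{1/(\nu+2)}$. By the remark in Section 5.2, the same number of fares with comparable gaps loses at least order $k^{1/4}$.

**Example 4: A Bottleneck.** The six-node network in Table I of Gallego and van Ryzin (1997) has 11 scarce legs and 18 itineraries. Its local itineraries form a basis, and leg 1–6 carries only one itinerary. With $K$ fares everywhere, $\rho=K-1$. Second fares on the 11 local itineraries reduce the exponent from $1/2$ to $1/4$. No number of additional fares on the connecting itineraries reduces it further.

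### 7.2. Mispricing and Small Products

**Example 5: Mispricing.** Let $k^{-1/3}\le\Delta\le\Delta_0$. If the spare fares contain no basis, the loss has order $k\Delta$. If they contain one, it has order $k\Delta^2$. One basis therefore turns a first-order forecast error into a second-order one. In this range, any fixed number of further bases leaves the order unchanged.

**Example 6: Log-Linear Demand.** Suppose $\lambda_j(p_j)$ is proportional to $e^{-\beta p_j}$, with a common $\beta$. Then $\Gamma=\beta\Sigma$ and $\kappa=\operatorname{rank}(A)/(2\beta)$. When $M/\log k\to\infty$, Theorem 2 gives a loss asymptotic to
$$\frac{\operatorname{rank}(A)\,\log^2k}{4\beta(K-1)} .$$

## 8. CONCLUSIONS

For stationary smooth demand, Theorem 1 quantifies both roles that Gallego and van Ryzin proposed for allocation. The first basis of spare fares removes the first-order cost of mispricing. When forecasts are accurate, each further basis lowers the exponent of the cost of randomness. These gains require fare gaps of very different sizes, so the menus of products that share resources should be designed together.

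The results are asymptotic, and the constants in Theorem 1 may be large on large networks. That theorem also leaves a logarithmic factor undetermined. We have not treated demand whose price sensitivity changes over time, where a fare's useful band of scales and its direction may both change during the horizon.
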